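# Minimax rates for empirical Bayes shrinkage of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tweedie's formula turns the denoising of $n$ noisy curves into the estimation of the score function of their $K$ basis coefficients. Under an independent component analysis (ICA) model whose component scores have $m$ derivatives, Derenski, Fan, James and Xu (2022) bounded the regret by $(K^{3+1/m}/n)^{2m/(2m+3)}$, up to logarithms and a factor measuring identifiability. We construct an estimator with regret $n^{-2m/(2m+3)}+(K/n)^{m/(m+1)}$, up to logarithms. It needs no identifiability assumption and no knowledge of the covariance of the coefficients. Its score error obeys the same relative bound in all quadratic losses at once, and we prove a matching lower bound for each loss. When the noise is a non-negligible part of the total variance, the minimax regret is $K/n$ times the total noise variance, again up to logarithms.

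**Keywords:** Tweedie's Formula, Score Estimation, Independent Component Analysis, Functional Data Analysis

## 1 Introduction

Many studies record thousands of noisy curves and then examine the most unusual ones. A curve selected in this way tends to owe part of its appearance to noise, and shrinkage corrects for this.

The scalar case shows the mechanism. If $X\mid\mu\sim N(\mu,\sigma^2)$ and $X$ has marginal density $f$, Tweedie's formula gives $\mathbb E(\mu\mid X)=X+\sigma^2f'(X)/f(X)$ (Robbins, 1956; Efron, 2011). It therefore suffices to estimate the score $f'/f$. In fixed dimension this can be done at nearly parametric rates (Jiang and Zhang, 2009; Soloff et al., 2025; Chen and Wu, 2026). For sub-Gaussian priors on $\mathbb R^K$, Liu (2026) shows that the minimax rate is $(\log n)^{K+1}/n$. Such bounds are uninformative when $K$ grows as a power of $n$, as the number of basis functions may.

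Derenski, Fan, James and Xu (2022), henceforth DFJX, address this by assuming that the basis coefficients follow an ICA model. Their Theorem 2 bounds the regret of their estimator, FEmBa, by
$$\kappa^{-2}\big(K^{3+1/m}/n\big)^{2m/(2m+3)}\,\mathrm{polylog}(n).\tag{1}$$
Here $m\ge3$, and $\kappa$ is a constant that vanishes when two components are Gaussian. For fixed $\kappa$ the theorem needs $n$ to be at least of order $K^8$, and also to exceed a non-explicit threshold.

Other results for ICA have different targets or weaker dependence on the dimension. Samarov and Tsybakov (2004) estimate the density, and Chen and Bickel (2006) the unmixing matrix, in fixed dimension. Amato et al. (2010) obtain a nearly parametric density rate under Gaussian noise. Auddy and Yuan (2023) estimate the mixing directions at the optimal rate $\sqrt{K/n}$ when the excess kurtoses are bounded away from zero. Boffi et al. (2024) learn Gaussian-smoothed scores under hidden independence, with sample size polynomial in the dimension.

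We determine the minimax rate for the problem of DFJX, jointly in $n$ and $K$, up to logarithms. Under their smoothness and tail assumptions, (1) can be replaced by
$$r_n=\max\big\{n^{-2m/(2m+3)},\ (K/n)^{m/(m+1)}\big\}.\tag{2}$$
The bound holds for all $n$ and $K\ge 2$, and any number of components may be Gaussian or nearly Gaussian. Consistency thus extends to $K$ as large as $n/\mathrm{polylog}(n)$. The second term of (2) is the cost of locating faint, rapidly oscillating components in unknown directions. Non-negligible Gaussian noise rules out such components, and the rate then becomes $K/n$.

Section 2 gives the model and the estimator. Section 3 states the upper and lower bounds and outlines the argument. Complete proofs follow the references.

## 2 Model and Estimator

### 2.1 Projection and Tweedie's Formula

We observe iid curves
$$X_i(t)=m_{*i}(t)+\xi_i(t),\qquad t\in[0,1],\quad i=1,\dots,n.\tag{3}$$
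The mean curves $m_{*i}$ have an unknown prior. The noise curves $\xi_i$ are centered Gaussian processes with known covariance $\Gamma$, independent of the mean curves.

Fix a basis $\mathbf s(t)\in\mathbb R^K$ with $K\ge2$, and let $\Sigma_{\mathbf s}=\int\mathbf s\mathbf s^\top$. The coefficient vector $\theta=\Sigma_{\mathbf s}^{-1}\int X\mathbf s$ of a curve $X$ is a signal plus independent noise $\gamma\sim N(0,\Sigma_\gamma)$. We take $\Sigma_\gamma$ to be nonsingular. Let $v_0$ be the score of $\theta$ and $\Sigma_\theta$ its covariance. As in DFJX, the oracle rule and the rule based on an estimate $\hat v$ are
$$\tilde m_X=\mathbf s^\top\{\theta+\Sigma_\gamma v_0(\theta)\},\qquad \hat m_X=\mathbf s^\top\{\theta+\Sigma_\gamma\hat v(\theta)\}.$$

For $M\succeq0$ write $\|v\|_M^2=v^\top Mv$, and define
$$\mathcal L_M(\hat v)=\mathbb E_\theta\|\hat v(\theta)-v_0(\theta)\|_M^2,\qquad R_M=\{\mathbb E\|v_0(\theta)\|_M^3\}^{1/3},$$
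where $\mathbb E_\theta$ averages over a new observation. The regret $\mathbb E_\theta\int(\hat m_X-\tilde m_X)^2$ equals $\mathcal L_{\tilde\Sigma}(\hat v)$ for $\tilde\Sigma=\Sigma_\gamma\Sigma_{\mathbf s}\Sigma_\gamma$.

Since $\Sigma_\gamma v_0(\theta)=-\mathbb E(\gamma\mid\theta)$, Jensen's inequality and the Gaussian fourth moment give
$$R_{\tilde\Sigma}^2\le\sqrt3\,T_\gamma,\qquad T_\gamma:=\operatorname{tr}(\Sigma_{\mathbf s}\Sigma_\gamma)\le\int_0^1\Gamma(t,t)\,dt.\tag{4}$$
The last inequality holds because $T_\gamma$ is the expected squared norm of the projected noise curve. In particular, $R_{\tilde\Sigma}$ stays bounded as $K$ grows.

### 2.2 The ICA Assumption

**Condition 1.** *For some invertible $W_0$, the vector $z=W_0(\theta-\mathbb E\theta)$ has independent coordinates $Z_1,\dots,Z_K$ of unit variance. Their densities $p_k$ are absolutely continuous, with scores $u_k=p_k'/p_k\in L^2(p_k)$.*

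Then $v_0(\theta)=W_0^\top u(z)$, where $u(z)=(u_k(Z_k))_{k\le K}$.

### 2.3 A Two-Step Estimator

The estimator takes an integer $m\ge2$ and a regularity bound $L_0\ge2$. Put $L=L_0^{C_1}$ and $\nu=r_n^{-1/(2m)}$. Here $C_0$ and $C_1$ denote sufficiently large universal constants. If $r_n>L^{-C_0}$, set $\hat v=0$. Otherwise split the sample into two halves.

**Step 1: a minimum distance fit.** Let $\mathcal U$ consist of the positive densities $p$ on $\mathbb R$ with mean zero, variance one and $\int e^{|t|/L}p(t)\,dt\le2$, whose scores satisfy
$$\|u^{(j)}\|_\infty\le L^{j+1}\quad(0\le j<m),\qquad\|u^{(m)}\|_{L^2(\mathbb R)}\le L^{m+1}.$$
Highest derivatives are understood weakly. Let $\mathcal P$ consist of the laws on $\mathbb R^K$ that some invertible affine map carries to a product of members of $\mathcal U$.

Cut $[-L^3,L^3]$ into $N=\lceil2L^{13}\nu\rceil$ equal intervals. Let $\mathcal S$ consist of the functions that vanish outside $[-L^3,L^3]$ and, on each interval, equal the positive part of a polynomial of degree at most $m$. Let $\mathcal A$ consist of all half-spaces and all sets
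$$\{\theta:f_1(a_1(\theta))f_2(a_2(\theta))>f_3(a_3(\theta))f_4(a_4(\theta))\},$$
with $f_i\in\mathcal S$ and $a_i:\mathbb R^K\to\mathbb R$ affine. Define
$$d_{\mathcal A}(P,Q)=\sup_{A\in\mathcal A}\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|.$$

Choose $Q\in\mathcal P$ minimizing, to within $1/n$, the distance to the empirical law of the first half. Let $Y=Y(\theta)$ be an affine map carrying $Q$ to a product of $q_1,\dots,q_K\in\mathcal U$, and put $g_l=q_l'/q_l$.

**Step 2: linear score matching.** For $h\in\mathcal H=\{0\}\cup\{2^{-i}:0\le i\le\log_2n\}$, let
$$g_{l,h}(y)=\int_0^1g_l(y+ht)\,dt.$$
Let the feature vector $F(\theta)$ list the constant $\sqrt K$, all the $Y_l$, and all the $g_{l,h}(Y_l)$. Let $\hat S$ and $\hat J$ be the averages of $FF^\top$ and of the Jacobian of $F$ over the second half. The estimator is
$$\hat v(\theta)=-\hat J^\top(\hat S+\lambda I)^{-1}F(\theta),\qquad\lambda=L^8r_n.\tag{5}$$

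Step 1 is a variant of the method of Yatracos (1985). Step 2 is a ridge version of the method of Hyvärinen (2005).

## 3 Finite Sample Properties

### 3.1 Assumptions

**Condition 2.** *There are $b\ge2$ and $\tilde C\ge1$, with $L_0\ge\max(m,b,\tilde C,\log n)$, such that the following hold for every $k$.*

*B1. On $[-b,b]$, $p_k$ is positive and $|u_k^{(j)}|\le L_0^{j+1}$ for $0\le j<m$. Also $\int_{-b}^b|u_k^{(m)}|^2\le L_0^{2m+2}$.*

*B2. $\mathbb P(|Z_k|>b/2)\le\tilde Cn^{-3}$ and $\mathbb EZ_k^4\le L_0$.*

Assumptions A1 and A3 of DFJX imply Condition 2 once $b\ge2$ and $n^3>3\tilde C$. Their A3 is a sub-Weibull tail bound, which gives B2 with $b$ polylogarithmic in $n$. Their A1 bounds $|u_k^{(j)}(0)|^2$ for $1\le j\le m$, and $\int_{-b}^b|u_k^{(m)}|^2$, by a multiple of a number $B$. Taylor's formula then bounds $u_k',\dots,u_k^{(m-1)}$ on $[-b,b]$ by $C_mb^mB^{1/2}$.

To bound $u_k$ itself, note that it has a zero in $[-b,b]$. Otherwise $p_k$ would be monotone there, forcing $\mathbb P(|Z_k|>b/2)\ge1/3$. So $L_0$ is polylogarithmic whenever $B$ is, which is the case covered by (1).

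### 3.2 Main Results

**Theorem 1.** *Assume Conditions 1 and 2. There is a universal constant $C$ such that, with probability at least $1-C\tilde C/n$,*
$$\mathcal L_M(\hat v)\le L_0^C\,r_n\,R_M^2\qquad\text{for all }M\succeq0.$$
*In model (3), on the same event,*
$$\mathbb E_\theta\int(\hat m_X-\tilde m_X)^2\le L_0^C\,T_\gamma\,r_n,$$
*and, for every $t$,*
$$\mathbb E_\theta\{\hat m_X(t)-\tilde m_X(t)\}^2\le L_0^C\,\mathbf s(t)^\top\Sigma_\gamma\mathbf s(t)\,r_n.$$

The exponent $C$ does not depend on $m$. We may therefore let $m$ grow and use the smoothness that the noise provides.

**Theorem 2.** *In model (3), assume Condition 1, B2, and $\Sigma_\gamma\succeq s_0^2\Sigma_\theta$ for some $s_0>0$. Take $m=\max(2,\lceil\log n\rceil)$ and $L_0\ge\max(\tilde C,Cm^3b^2/s_0^2)$. Then Theorem 1 holds with $K/n$ in place of $r_n$. In particular, with probability at least $1-C\tilde C/n$,*
$$\mathbb E_\theta\int(\hat m_X-\tilde m_X)^2\le L_0^C\,T_\gamma\,\frac Kn.$$

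Both bounds are optimal up to logarithms. Below, $\varphi$ is the standard normal density, and an estimator is any measurable rule based on the coefficient vectors.

**Theorem 3.** *Let $2\le K\le n$.*

*(a) Fix $m\ge2$, $\Sigma\succ0$ and $M\succeq0$. For every estimator $\hat v$ there is a centered law with covariance $\Sigma$ under which*
$$\mathbb P\{\mathcal L_M(\hat v)\ge c\,r_nR_M^2\}\ge c,$$
*where $c>0$ depends only on $m$. This law satisfies Condition 1 and $p_k\le2\varphi$. Each function $u_k(t)+t$ and its first $m$ derivatives are bounded by one.*

*(b) Fix the basis and $\Sigma_\gamma\succ0$. For every estimator there is a prior in (3), satisfying Condition 1, $p_k\le2\varphi$ and $\Sigma_\theta=2\Sigma_\gamma$, under which the regret is at least $c\,T_\gamma K/n$ with probability at least $c$. Here $c>0$ is universal.*

These laws satisfy the assumptions of Theorems 1 and 2, respectively, with $L_0$ polylogarithmic.

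**Remark 1.** For $K\le n$ we have $r_n\le(K/n)^{2m/(2m+3)}$. Apart from constants and logarithms, Theorem 1 therefore improves (1) by a factor of at least $K^{(4m+2)/(2m+3)}$. It also removes $\kappa$, the sample size conditions, and the eigenvalue assumption A5 of DFJX.

**Remark 2.** Remark 4 of DFJX raises the question of the optimal exponent of $n$. Under smoothness alone, their exponent $2m/(2m+3)$ is optimal for the score. It is the classical exponent for the first derivative of a density with $m+1$ derivatives. Under the assumptions of Theorem 2, the optimal exponent is one. The same remark regards a factor $K^2$ as unavoidable. This is so when $R_M^2$ is of order $K$, but by (4) the regret for curves needs only one factor of $K$.

**Remark 3.** The results concern the estimator (5), not FEmBa. We have not optimized the power of the logarithm, and for fixed $K$ the results cited in Section 1 are sharper than Theorem 2 in that respect. We know no efficient algorithm for Step 1. Auddy and Yuan (2023) give evidence that recovering ICA directions is computationally hard when $n\ll K^2$. Finally, Theorem 3 uses nearly Gaussian components, so it does not exclude faster rates when $\kappa$ is bounded below.

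#### 3.2.1 Proof sketch

The class $\mathcal A$ has VC dimension about $K+\nu$. Step 1 thus matches the true law in Hellinger distance on every plane in which both laws factorize. Each true component lies in such a plane.

We then take mixed differences of log densities, as in the classical proof of the Darmois–Skitovich theorem (Kagan et al., 1973). Either a fitted direction is close to the component and a fitted feature approximates its score, or that score is nearly linear. The second case uses a splitting argument modeled on Pólya (1923). Mahvari and Kramer (2022) give related stability results for characteristic functions, whereas we need bounds on scores.

An Efron–Stein argument shows that the $K$ approximation errors do not accumulate in any one direction. The true score is therefore close, in every direction, to a linear transform of $F$. Step 2 estimates that transform. The $K$-dependent lower bound adapts the van Trees argument (Gill and Levit, 1995) to Haar measure on the orthogonal group.

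# Supplementary material

## S1 Notation

The letter $C$ denotes universal constants, and **$a\lesssim b$ means $a\le L^Cb$**. Taking $C_1$ large makes $L$ exceed any given universal constant. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\operatorname{sd}$ for the standard deviation. Also $\Delta_yf=f(\cdot+y)-f$, and $e_k$ is the $k$th coordinate vector.

If $r_n>L^{-C_0}$, the score bound of Theorem 1 is immediate, since $\mathcal L_M(0)\le R_M^2$. In Sections S2 and S5 we therefore assume $r_n\le L^{-C_0}$. Then $K\le n$ and $n\ge L^{C_0}$. Put $\eta=\nu^{-m}=\sqrt{r_n}$ and $\epsilon=\nu^{-m-1}$. By (2),
$$\max(K,\nu)/n\le\epsilon^2,\qquad\epsilon\le\nu\epsilon=\eta.\tag{S1}$$
The constant $C_0$ is chosen last. Any quantity $\lesssim\epsilon$ may thus be assumed smaller than any prescribed power of $1/L$.

We use two elementary facts repeatedly. First, if $Z$ has a density in $\mathcal U$, its log density is $L$-Lipschitz. Hence
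$$\|f(Z+y)\|_2\le e^{L|y|/2}\|f(Z)\|_2,\tag{S2}$$
and the same holds with $\operatorname{sd}$ in place of $\|\cdot\|_2$.

Second, Markov's inequality gives $|\pi'(0)|\le2j^2\sup_{[0,1]}|\pi|$ for polynomials $\pi$ of degree less than $j$. By Hahn–Banach, $\pi'(0)=\int\pi\,d\varsigma_j$ for a signed measure $\varsigma_j$ on $[0,1]$ of total variation at most $2j^2$. For $j\ge2$ and $h\ne0$, Taylor's formula then gives
$$\Big|f'(t)-\frac1h\int\Delta_{hy}f(t)\,\varsigma_j(dy)\Big|\le2j^2|h|^{j-1}\int_0^1|f^{(j)}(t+hy)|\,dy.\tag{S3}$$
We use this only with $j\le m+1$, so that $2j^2\lesssim1$.

## S2 Proof of Theorem 1

### S2.1 Reduction to the class $\mathcal P$

**Proposition 1.** *Suppose that the data have law $P\in\mathcal P$, and let $z=W(\theta-\mathbb E\theta)$ have independent coordinates with densities in $\mathcal U$. Write $\hat v(\theta)=W^\top\hat u(z)$. With probability at least $1-C/n$,*
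$$\sup_{|e|=1}\|e^\top(\hat u-u)\|_{L^2(P)}\lesssim\eta,\qquad|\hat u(z)|\lesssim\sqrt K+|z|\quad\text{for all }z.$$

We deduce the theorem here and prove the proposition in Sections S2.2–S2.5.

*Proof of Theorem 1.* Convolve the indicator of $[-3b/4,3b/4]$ with $m+1$ centered uniform densities of width $1/(m+1)$. The result $\chi$ equals one on $[-b/2,b/2]$ and vanishes outside $[-b,b]$. It satisfies $|\chi^{(j)}|\le(2m+2)^j$ for $j\le m$. Define
$$\bar u_k(t)=\chi(t)u_k(t)-\{1-\chi(t)\}L_0\operatorname{sgn}t,\qquad\tilde p_k(t)=p_k(0)\exp\int_0^t\bar u_k.$$
Then $\tilde p_k=p_k$ on $[-b/2,b/2]$ and $\tilde p_k\le p_k$ on $[-b,b]$. Also
$$\int_b^\infty\tilde p_k\le\frac{p_k(b)}{L_0}\le e\int_{b-1/L_0}^bp_k,$$
and similarly on the left. So $\tilde p_k$ has mass at most $4\tilde Cn^{-3}$ outside $[-b/2,b/2]$.

Let $\bar p_k$ be $\tilde p_k$ normalized. It satisfies $\int e^{|t|}\bar p_k\le Ce^b$, and its variance is at least $L_0^{-2}$ by the Cramér–Rao inequality. Leibniz's rule gives $\|\bar u_k^{(j)}\|_\infty\le2L_0(4L_0)^j$ for $j<m$, and $\|\bar u_k^{(m)}\|_{L^2(\mathbb R)}\le2\sqrt{2b}\,L_0(4L_0)^m$. Thus the standardized version of $\bar p_k$ lies in $\mathcal U$ when $C_1$ is large. The mean, the standard deviation and its reciprocal are all $\lesssim1$ in modulus.

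Replacing each $p_k$ by $\bar p_k$ gives a law $\bar P\in\mathcal P$. The two sample laws are within $CnK\tilde Cn^{-3}\le C\tilde C/n$ in total variation. With probability at least $1-C\tilde C/n$, the function $\hat v$ therefore satisfies the conclusions of Proposition 1 for $\bar P$. We work on this event.

Put $t_M=\operatorname{tr}(W_0MW_0^\top)$. Since $\mathbb Euu^\top\succeq I$, we have $t_M\le R_M^2$. Let $\mathcal C=\{\max_k|Z_k|<b/2\}$. On $\mathcal C$ the two laws have the same score, and the true density is at most twice that of $\bar P$. Hence
$$\mathbb E_\theta\big[\|\hat v-v_0\|_M^21_{\mathcal C}\big]\lesssim\eta^2t_M.$$
The complement has probability at most $K\tilde Cn^{-3}$. Hölder's inequality gives $\mathbb E[\|v_0\|_M^21_{\mathcal C^c}]\lesssim R_M^2K/n$. The growth bound and B2 give
$$\mathbb E_\theta\big[\|\hat v\|_M^21_{\mathcal C^c}\big]\lesssim t_M\Big\{K(1+b^2)\mathbb P(\mathcal C^c)+\sum_k\mathbb EZ_k^21_{|Z_k|>b/2}\Big\}\lesssim t_M\frac Kn.$$

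By (S1), this proves the score bound. The regret bound follows from (4). For the pointwise bound take $M=\Sigma_\gamma\mathbf s(t)\mathbf s(t)^\top\Sigma_\gamma$, for which the argument of (4) gives $R_M^2\le\sqrt3\,\mathbf s(t)^\top\Sigma_\gamma\mathbf s(t)$. ∎

For the rest of Section S2, $P$ and $z$ are as in Proposition 1. Write $Y=Bz+\beta$. Unmarked expectations are under $P$, conditionally on the first half of the sample. Lemmas 1 and 2 are in Section S5.

### S2.2 The minimum distance fit

**Proposition 2.** *With probability at least $1-1/n$, the following hold.*

*(a) $\|B^\top B-I\|+|\beta|\lesssim\epsilon$.*

*(b) Let $(e,e')$ and $(w,w')$ be two pairs of unit vectors, each pair having disjoint supports. Suppose that $(w^\top Y,w'^\top Y)$ is an invertible affine function of $x=(e^\top z,e'^\top z)$. Then the densities $p$ and $q$ of $x$ under $P$ and $Q$ satisfy $\int(\sqrt p-\sqrt q)^2\lesssim\epsilon^2$.*

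*Proof.* Goldberg and Jerrum (1995) show that a class defined by a Boolean formula in $s$ polynomial inequalities of degree at most $d$, with $k$ real parameters, has VC dimension at most $2k\log_2(8eds)$. For $\mathcal A$ we have $k\le C(K+Nm)$, $s\le CN^4$ and $d\le Cm$. So its VC dimension is $V\lesssim K+\nu$.

By the relative VC inequality (Boucheron et al., 2005, Theorem 5.1), the empirical law is within $C\sqrt{V\log n/n}$ of $P$ in $d_{\mathcal A}$, with probability at least $1-1/n$. On that event, (S1) and the triangle inequality give $d_{\mathcal A}(P,Q)\lesssim\epsilon$.

(a) Let $|e|=1$, and let $\mu$ and $s$ be the mean and standard deviation of $e^\top z$ under $Q$. Since $\mathcal A$ contains half-spaces and $P(|e^\top z|\le2)\ge3/4$, we have $Q(|e^\top z|\le2)\ge1/2$. Lemma 1(c) then gives $s\le8L$, and Chebyshev's inequality gives $|\mu|\le2+2s$.

By Lemma 1(a), $e^\top z$ has tails at most $Ce^{-t/L^3}$ under both laws. Its one-sided tail probabilities under the two laws therefore differ by $\lesssim\epsilon e^{-t/(2L^3)}$. Integrating shows that its first two moments differ by $\lesssim\epsilon$. Under $Q$, the vector $z$ has mean $-B^{-1}\beta$ and covariance $(B^\top B)^{-1}$, so (a) follows.

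(b) Both $p$ and $q$ are affine images of products of two densities covered by Lemma 1. Replace the factors by their approximations in $\mathcal S$. This gives functions $\check p,\check q$ within Hellinger distance $\lesssim\epsilon$ of $p,q$.

Let $d\mu=(\check p+\check q)\,dx$ and $\psi=(\check p-\check q)/(\check p+\check q)$, with $0/0=0$. For $0<t<1$, the preimage of
$$A_t=\{\psi>t\}=\{(1-t)\check p>(1+t)\check q\}$$
belongs to $\mathcal A$. Hence $|(\int_{A_t}\check p)^{1/2}-(\int_{A_t}\check q)^{1/2}|\lesssim\epsilon$, and
$$t\mu(A_t)\le\int_{A_t}(\check p-\check q)\lesssim\epsilon\,\mu(A_t)^{1/2}.$$
The same applies to $-\psi$, so $\mu(|\psi|>t)\lesssim\epsilon^2/t^2$. Splitting the last integral below at $t=1/n$ gives
$$\int(\sqrt{\check p}-\sqrt{\check q})^2\le\int\psi^2d\mu=\int_0^12t\,\mu(|\psi|>t)\,dt\lesssim\epsilon^2.\qquad∎$$

The last step is a form of the reverse data processing inequality of Pensia et al. (2024). From now on we work on the event of Proposition 2. In particular, the singular values of $B$ lie in $[1/2,2]$.

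### S2.3 Approximating one component

**Proposition 3.** *There are a set $\mathcal I\subseteq\{1,\dots,K\}$ and an injection $k\mapsto l(k)$ on $\mathcal I$ with the following properties.*

*(a) Let $k\in\mathcal I$ and $l=l(k)$. Then $|B_{lk}|\ge1/2$, and $\delta_k=B^\top e_l/B_{lk}-e_k$ satisfies $|\delta_k|\le3L^{-3}$. For some $h\in\mathcal H$ and $|c_k|\le2$, the function $G_k(t)=c_kg_{l,h}(B_{lk}t+\beta_l)$ satisfies*
$$\operatorname{sd}\{G_k(Z_k)-u_k(Z_k)\}+|\delta_k|\operatorname{sd}\{G_k'(Z_k)\}\lesssim\eta.$$

*(b) If $k\notin\mathcal I$, then $\operatorname{sd}\{u_k(Z_k)-\rho_kZ_k\}\lesssim\eta$ for some $|\rho_k|\le L^2$.*

*Proof.* **Reduction to a plane.** Fix $k$ and let $a^\top$ be row $k$ of $B^{-1}$. Then $Z_k=a^\top(Y-\beta)$ and $\big||a|-1\big|\lesssim\epsilon$. Let $a_l$ be an entry of largest modulus, and put $\alpha=|a-a_le_l|$. If $\alpha\le L^{-3}$, place $k$ in $\mathcal I$ and set $l(k)=l$.

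We write $a=cw+sw'$, where $w,w'$ are unit vectors with disjoint supports.

- If $k\in\mathcal I$, take $w=e_l$, $c=a_l$ and $s=\alpha$. When $\alpha=0$, let $w'$ be any other coordinate vector.
- If $k\notin\mathcal I$, arrange that $c\ge s\ge L^{-3}$. When $|a_l|\ge L^{-3}$, separate $a_l$ from the other entries. Otherwise collect entries until their norm first reaches $L^{-3}$.

In both cases $1/2\le|c|\le1.1$.

Put $U=w^\top Y$ and $V=w'^\top Y$. The span of $B^\top w$ and $B^\top w'$ contains $e_k$. Let $e'$ be a unit vector in this span orthogonal to $e_k$, and let $x=(Z_k,e'^\top z)$. Then
$$x=Uo_1+Vo_2+\text{constant},$$
where the matrix $O=(o_1,o_2)$ has first row $(c,s)$. Since $OO^\top=\operatorname{Cov}_Q(x)$, the distance from $O$ to an orthogonal matrix is $\lesssim\epsilon$.

The density of $x$ under $P$ is $p(x)=f_1(x_1)f_2(x_2)$, with $f_1=p_k$. Its density $q$ under $Q$ factorizes along $o_1$ and $o_2$. Let $\varrho=\min\{1,|\log(p/q)|\}$. By Proposition 2(b),
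$$\int\varrho^2p\le C\int(\sqrt p-\sqrt q)^2\lesssim\epsilon^2.$$

**Mixed differences.** Let $x^0$ be a mode of $p$, and put $y_0=L^{-10}$. Chebyshev's inequality gives $f_i(x_i^0)\ge3/16$. By Lemma 1(c), within distance $10y_0$ of $x_i^0$ we have $f_i\ge1/8$ and $|(\log f_i)'|\le2L^9$. By Lemma 1(a), these neighborhoods lie in $[-L^2,L^2]$.

Let $\mu$ be the product of $f_1$ and the uniform law on $[x_2^0-y_0,x_2^0+y_0]$. By (S2),
$$\|\varrho(\cdot+v)\|_{L^2(\mu)}\lesssim\epsilon\qquad(|v|\le3y_0).\tag{S4}$$
For $|y|,|y'|\le y_0$, the factorization of $q$ gives
$$\Delta_{yo_1}\Delta_{y'o_2}\log(p/q)(x)=\Delta_{cy}\Delta_{sy'}\log p_k(x_1)+\text{a function of }x_2.$$
On the support of $\mu$, this mixed difference of $\log p$ has modulus at most $CL^9y_0\le1$. It is therefore bounded by the sum of $\varrho$ at the four points involved. Variances add under $\mu$, so (S4) gives
$$\operatorname{sd}\{\Delta_{cy}\Delta_{sy'}\log p_k(Z_k)\}\lesssim\epsilon.$$

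Apply (S3) to $\Delta_{sy'}\log p_k$, with $j=m+1$ and $h=cy_0/\nu$. The main term has standard deviation $\lesssim\nu\epsilon=\eta$. Since $p_k\le L$, the remainder has $L^2$ norm $\lesssim(|h|L)^m\le\eta$. Thus
$$\operatorname{sd}\{\Delta_yu_k(Z_k)\}\lesssim\eta\qquad(|y|\le sy_0).\tag{S5}$$

**The case $k\in\mathcal I$.** The identity $cB^\top e_l=e_k-\alpha B^\top w'$ gives $|B_{lk}|\ge1/2$ and $|\delta_k|\le3\alpha$. Row $l$ of $B$ is thus nearly parallel to $e_k$, which proves injectivity. Also $\delta_k=\pm|\delta_k|e'$, so
$$U=B_{lk}(x_1\pm|\delta_k|x_2)+\beta_l.$$
For $|y|\le y_0$, consider
$$\Delta_{yo_1}\log(p/q)(x)=\Delta_{cy}\log p_k(x_1)-\Delta_y\log q_l(U)+\text{a function of }x_2.$$
This too is at most one in modulus on the support of $\mu$. By (S4), its $L^2(\mu)$ norm is $\lesssim\epsilon$.

Set $y=y_0t/\nu$ and integrate against $(\nu/y_0)\varsigma_{m+1}(dt)$. Apply (S3) to the first two terms, noting that the density of $U$ given $x_2$ is at most $2L$. For some function $\phi$ we obtain
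$$\|cu_k(x_1)-g_l(U)+\phi(x_2)\|_{L^2(\mu)}\lesssim\eta.$$
Fix a value of $x_2$ at which the conditional second moment is at most its average. Put $G^0(t)=c^{-1}g_l(B_{lk}t+\beta_l)$. Then, for some $|r|\le3L^2\alpha$,
$$\operatorname{sd}\{G^0(Z_k+r)-u_k(Z_k)\}\lesssim\eta.$$

Since $L^3\alpha\le1$, telescoping and (S2) extend (S5) to $|y|\le4L^2\alpha$. Shifting the last display by $y-r$ and using this extension yields
$$\operatorname{sd}\{G^0(Z_k+y)-u_k(Z_k)\}\lesssim\eta\qquad(|y|\le4\alpha).\tag{S6}$$

Take $c_k=1/c$. If $\alpha<1/n$, take $h=0$. Then (a) follows from (S6) and $|G_k'|\le4L^2$. Otherwise choose $h\in\mathcal H\cap[\alpha,2\alpha]$ and put $h'=h/B_{lk}$, so that $\alpha/2\le|h'|\le4\alpha$. We have
$$G_k=\int_0^1G^0(\cdot+th')\,dt,\qquad G_k'=\Delta_{h'}G^0/h'.$$
Both bounds in (a) now follow from (S6).

**The case $k\notin\mathcal I$.** Here (S5) says that $u_k$ is locally close to linear. To pass to a global statement, we show that $p_k$ has no deep valleys. Move the origin to $x^0$. Let $\zeta=L^{-C_2}$, where the universal constant $C_2$ is fixed below, and let $\tau=L^C\zeta^{-4}\epsilon^2$ with $C$ large. Then $\tau\lesssim\epsilon^2$, so we may assume $\tau\le10^{-4}$.

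We first claim that
$$\max\{p(x),q(x)\}\ge\tau\quad\Longrightarrow\quad|\log(p/q)(x)|\le\zeta.\tag{S7}$$
By Lemma 1(c), $\log(p+n^{-2})$ and $\log(q+n^{-2})$ are $L^{11}$-Lipschitz. Also $n^{-2}\le\zeta\tau/10$. If (S7) failed at $x$, these two functions would differ by at least $\zeta/4$ on the disc of radius $\zeta L^{-11}/8$ about $x$. The larger would be at least $\log(\tau/2)$ there. Adding $n^{-2}$ to both densities only decreases the difference of their square roots, so
$$\int(\sqrt p-\sqrt q)^2\ge\tau\zeta^4L^{-23}.$$
This contradicts Proposition 2(b), and (S7) follows.

Write $x=x'+x''$, with $x'$ parallel to $o_1$ and $x''$ parallel to $o_2$. Then $q(x)q(0)=q(x')q(x'')$, and (S7) gives $\sup q\le e^{2\zeta}q(0)$. Put $\Lambda=\log\{p/p(0)\}$. Whenever $p(x)\ge2\tau$, further applications of (S7) give
$$\min\{p(x'),p(x'')\}\ge e^{-4\zeta}p(x),\qquad|\Lambda(x)-\Lambda(x')-\Lambda(x'')|\le4\zeta.\tag{S8}$$

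Let $H=-\nabla^2\Lambda(0)$, which is diagonal and positive semidefinite, and put $\psi(x)=\Lambda(x)+x^\top Hx/2$. By Lemma 1(b) and (c), $(\log f_i)'''$ has $L^2$ norm $\lesssim1$ on $[-y_0,y_0]$. Since $\nabla\Lambda(0)=0$,
$$|\psi(x)|\lesssim|x|^{5/2}\qquad(|x|\le y_0).\tag{S9}$$
Applying (S8) and (S9) at $x=\zeta^{2/5}(o_1+o_2)$ gives $|o_1^\top Ho_2|\le L^C\zeta^{1/5}$. With $R=L^3$, it follows that
$$|\psi(x)-\psi(x')-\psi(x'')|\le L^C\zeta^{1/5}\qquad(|x|\le R,\ p(x)\ge2\tau).\tag{S10}$$
The constants in (S9) and (S10) do not depend on $C_2$.

Define
$$\Omega=\{x:|x|\le R,\ p(x)\ge2\tau e^{|x|/R}\},\qquad D=\sup_{x\in\Omega\setminus\{0\}}\frac{|\psi(x)|}{|x|^{9/4}}.$$
By (S9), $D$ is finite, and the ratio is at most $R^{-9/4}$ when $|x|\le t_0$, for some $t_0=L^{-C}$ independent of $C_2$. If $x\in\Omega$, then $(x_1,0)$ and $(0,x_2)$ lie in $\Omega$, and $\psi(x)=\psi(x_1,0)+\psi(0,x_2)$. As $|x_1|^{9/4}+|x_2|^{9/4}\le|x|^{9/4}$, the supremum may be taken over the coordinate axes.

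Let $x\in\Omega$ lie on an axis, with $|x|>t_0$. The matrix $O$ is within $L^C\epsilon$ of an orthogonal matrix whose entries are all at least $L^{-3}/2$ in modulus. Therefore
$$\max(|x'|,|x''|)\le(1-L^{-7})|x|,\qquad|x'|^{9/4}+|x''|^{9/4}\le(1-L^{-7})|x|^{9/4}.$$
If $4\zeta\le L^{-7}t_0/R$, then (S8) shows that $x',x''\in\Omega$. By (S10),
$$D\le\max\big\{R^{-9/4},\ (1-L^{-7})D+L^C\zeta^{1/5}t_0^{-9/4}\big\}.$$
For $C_2$ large this gives $D\le R^{-9/4}$. Hence $|\psi|\le1$ on $\Omega$.

Call $t$ *good* if $|t|\le R$ and $p(t,0)\ge2e^4\tau$. Suppose that $t$ is good, $t'$ lies between $0$ and $t$, and $(t',0)\in\Omega$. Then
$$\Lambda(t',0)\ge-H_{11}t^2/2-1\ge\Lambda(t,0)-2.$$
So $p(t',0)\ge2e^2\tau$, which is strictly above the threshold defining $\Omega$. The set of such $t'$ contains $t$ and is both open and closed in the segment from $0$ to $t$. It is therefore the whole segment, and
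$$f_1(t)\le e^2f_1(t')\qquad\text{for good $t$ and all $t'$ between $0$ and $t$.}\tag{S11}$$

Finally, let $y_1=L^{-3}y_0$ and $\bar u=\int_0^1u_k(\cdot+y_1y)\,dy$, so that $\bar u'=\Delta_{y_1}u_k/y_1$. By (S5), both $\bar u-u_k$ and $\bar u'$ have standard deviation $\lesssim\eta$ under $f_1$. Put $\rho_k=\int\bar u'f_1$ and $\phi(t)=\bar u(t)-\bar u(0)-\rho_kt$. Then $|\rho_k|\le L^2$. For good $t$, Cauchy–Schwarz and (S11) give
$$\phi(t)^2f_1(t)\le e^2|t|\int\phi'^2f_1\lesssim\eta^2.$$
For all $t$ we have $|\phi(t)|\le2L^2|t|$. The remaining points of $[-R,R]$ have $f_1\le C\tau\lesssim\epsilon^2$. By Lemma 1(a), the region $|t|>R$ contributes $\lesssim1/n$ to $\int\phi^2f_1$. Altogether $\int\phi^2f_1\lesssim\eta^2$, which proves (b). ∎

### S2.4 Approximating the whole score

**Proposition 4.** *There is a matrix $\Theta^*$ with $\|\Theta^*\|\lesssim1$ such that $u^*=\Theta^{*\top}F$ satisfies $\|a^\top(u^*-u)\|_2\lesssim\eta$ for every unit vector $a$.*

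*Proof.* For $k\notin\mathcal I$, set $u_k^*=\rho_kZ_k$. For $k\in\mathcal I$, put $\rho_k=\mathbb EG_k'(Z_k)$, and let $u_k^*$ be the centered version of
$$G_k(Z_k+\delta_k^\top z)-\rho_k\delta_k^\top z=c_kg_{l,h}(Y_l)-\rho_k\delta_k^\top z.$$

By injectivity, the matrix with rows $\delta_k^\top$ has operator norm at most $2\|B\|+1\le5$. The coefficients of the nonlinear features form a matrix of norm at most two. Since $z=B^{-1}(Y-\beta)$, the coefficients of $Y$ form a matrix of norm $\lesssim1$. The vector of constants has length $\lesssim\sqrt K$, and the constant feature is $\sqrt K$. Hence $\|\Theta^*\|\lesssim1$.

Let $\tilde G_k(t)=a_k\{G_k(t)-\rho_kt\}$. Up to a constant, the centered variable $a^\top(u^*-u)$ equals
$$\sum_{k\notin\mathcal I}a_k\{\rho_kZ_k-u_k(Z_k)\}+\sum_{k\in\mathcal I}a_k(G_k-u_k)(Z_k)+\sum_{k\in\mathcal I}\{\tilde G_k(Z_k+\delta_k^\top z)-\tilde G_k(Z_k)\}.$$
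The first two sums have variance $\lesssim\eta^2$, by independence and Proposition 3. By Lemma 2, the third has variance $\lesssim\sum_ka_k^2|\delta_k|^2\operatorname{Var}G_k'(Z_k)\lesssim\eta^2$. ∎

### S2.5 Proof of Proposition 1

Take Jacobians with respect to $z$. By the chain rule, (5) becomes $\hat u=\hat\Theta^\top F$ with $\hat\Theta=-(\hat S+\lambda I)^{-1}\hat J$. Let $S$ and $J$ be the expectations of $\hat S$ and $\hat J$, and put $S_\lambda=S+\lambda I$ and $\tilde F=S_\lambda^{-1/2}F$. Integration by parts gives $J=-\mathbb EFu^\top$. Therefore
$$(\hat S+\lambda I)(\Theta^*-\hat\Theta)=\lambda\Theta^*+\mathbb EF(u^*-u)^\top+(\hat S-S)\Theta^*+(\hat J-J).\tag{S12}$$

We show that $\hat S+\lambda I\succeq S_\lambda/2$, and that each term on the right has norm $\lesssim\eta$ after multiplication by $S_\lambda^{-1/2}$. For the first two terms this follows from $\lambda=L^8\eta^2$, from $\mathbb E\tilde F\tilde F^\top\preceq I$, and from Proposition 4.

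**The Gram matrix.** We use the matrix Bernstein inequality (Tropp, 2012). Consider iid $d_1\times d_2$ matrices $A$ with $\|A\|\le R$ and $\|\mathbb EAA^\top\|,\|\mathbb EA^\top A\|\le\sigma^2$. With probability at least $1-(d_1+d_2)e^{-t}$, the average of $n$ of them is within $C(\sigma\sqrt{t/n}+Rt/n)$ of its mean. We take $t=C\log n\le CL$.

We first truncate to $\mathcal B=\{\max_k|Z_k|\le L^3\}$, whose complement has probability at most $2Ke^{-L^2}$. All observations lie in $\mathcal B$ with probability at least $1-1/n$. Since $|F|\lesssim\sqrt K+|z|$, truncation changes the means of $\tilde F\tilde F^\top$ and $\tilde Fu^{*\top}$ by at most $1/n$.

On $\mathcal B$ we have $|F|^2\le CKL^6$, and so
$$|\tilde F|^2\le CK/(L^2\eta^2)\le Cn/L^2.$$
Bernstein's inequality with $R=\sigma^2=Cn/L^2$ gives $\hat S+\lambda I\succeq S_\lambda/2$.

**The third term.** Take $A=\tilde Fu^{*\top}1_{\mathcal B}$. Then $\|A\|\lesssim\sqrt{Kn}$ and $\|\mathbb EAA^\top\|\lesssim K$. For a unit vector $a$,
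$$\mathbb E|Aa|^2\le2\,\mathbb E\big[|\tilde F|^2(a^\top u)^21_{\mathcal B}\big]+2\sup_{\mathcal B}|\tilde F|^2\,\|a^\top(u^*-u)\|_2^2.$$
The second summand is $\lesssim K$. So is the first, because $\mathbb E|\tilde F|^2\le\dim F\lesssim K$, while Hoeffding's inequality gives $\mathbb P(|a^\top u|>L^2)\le2e^{-L^2/2}$ and always $|a^\top u|\le L\sqrt K$. Thus
$$\|S_\lambda^{-1/2}(\hat S-S)\Theta^*\|\lesssim\sqrt{K/n}\le\eta.$$

**The fourth term.** For a coefficient vector $c$, write
$$f=c^\top F=\text{constant}+\sum_l\phi_l(Y_l).$$
Here $\phi_l$ depends linearly on a block $c_l$ of $1+|\mathcal H|\lesssim1$ coefficients. In each block choose a basis that is orthonormal for the quadratic form $\|\phi_l'(Y_l)\|_2^2+|c_l|^2/n$. For a basis element, $\phi_l'(Y_l)$ has variance at most one and supremum $\lesssim\sqrt n$. By the scalar Bernstein inequality, with probability at least $1-1/n$ all their sample averages have error $\lesssim n^{-1/2}$.

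We have $\nabla f=B^\top(\phi_l'(Y_l))_l$. Expanding in these bases therefore gives, for all $c$,
$$|c^\top(\hat J-J)|^2\lesssim n^{-1}\big(\mathbb E|\nabla f|^2+|c|^2/n\big).\tag{S13}$$

The density of $Y_l$ under $P$ is at most $2L$, and $\|g_{l,h}^{(m)}\|_{L^2(\mathbb R)}\le L^{m+1}$. Since $m\ge2$,
$$\|\partial_j^mf\|_2\lesssim L^m\sum_l|B_{lj}|^m|c_l|\le(2L)^m|c|.$$
Apply (S3) in the coordinate $Z_j$, with order $m$ and $h=1/(2L\nu)$, and then (S2). This gives
$$\|\partial_jf\|_2\lesssim\nu(\|f\|_2+\eta|c|)\le2\nu(c^\top S_\lambda c)^{1/2}.$$
By (S13) and (S1),
$$\|S_\lambda^{-1/2}(\hat J-J)\|^2\lesssim K\nu^2/n+1/(n^2\lambda)\lesssim\eta^2.$$

Now (S12) yields $\|S_\lambda^{1/2}(\hat\Theta-\Theta^*)\|\lesssim\eta$. With Proposition 4, this is the first assertion. It also implies $\|\hat\Theta\|\lesssim1$, which gives the second. ∎

## S3 Proof of Theorem 2

Each $Z_k$ is the sum of a centered variable $\mu$, with variance at most one, and independent $N(0,s^2)$ noise, with $s_0\le s\le1$. Fix $|t|\le b$, and let $V$ have the law of $(\mu-t)/s$ given $Z_k=t$. Then
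$$p_k(t+y)/p_k(t)=e^{-y^2/(2s^2)}\,\mathbb Ee^{yV/s}.$$
Hence $u_k^{(j-1)}(t)=s^{-j}(\kappa_j-1_{j=2})$, where $\kappa_j$ is the $j$th cumulant of $V$.

Since $\mathbb P(|\mu|\le2)\ge3/4$,
$$\mathbb Ee^{V^2/2}=\big\{\mathbb Ee^{-(\mu-t)^2/(2s^2)}\big\}^{-1}\le\tfrac43e^{2b^2/s^2}.$$
It follows that $\|V\|_j\le C(b/s+\sqrt j)$. The partition formula for cumulants gives $|\kappa_j|\le j^{2j}\|V\|_j^j$. Thus
$$|u_k^{(j-1)}(t)|\le(Cm^3b/s_0^2)^j\qquad(1\le j\le m+1),$$
and B1 holds. Finally, $m\ge\log n$ implies $r_n\le e^{3/2}K/n$, so Theorem 1 gives the result. ∎

## S4 Proof of Theorem 3

In this section constants may depend on $m$. Replacing $\theta$ by $\Sigma^{-1/2}\theta$ and $M$ by $\Sigma^{-1/2}M\Sigma^{-1/2}$, we may take $\theta=U^\top z$ with $U$ orthogonal. Put $h_k(t)=u_k(t)+t$.

For each of the two terms in (2), we construct a prior on laws such that $|h_k|\le C\tau$ and the Bayes risk is at least $c\tau^2\operatorname{tr}M$, where $\tau^2$ has the order of that term. We then convert these bounds to bounds in probability.

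### S4.1 Unknown directions

Let $\omega\ge3$ and $\varepsilon=c_0\sqrt{K/n}$, with $c_0$ small. Give every component the density
$$p=\varphi(1+\varepsilon\psi),\qquad\psi(t)=\sin\omega t-\omega e^{(1-\omega^2)/2}\sin t.$$
The function $\psi$ is odd and $\int t\psi\varphi=0$, so $p$ has mean zero and variance one. Write $u$ for its score, and put $h(t)=u(t)+t$ and $\tau=\varepsilon\omega$. Then $h=\varepsilon\psi'/(1+\varepsilon\psi)$, and $|h^{(j)}|\le C\varepsilon\omega^{j+1}$ for $j\le m$.

Let $\chi(t)=\sin\omega t-\mathbb E\sin\omega Z$, where $Z\sim p$. Since $\chi(Z)$ is centered and $h'=\varepsilon\psi''/(1+\varepsilon\psi)-h^2$,
$$\mathbb Eu'(Z)\chi(Z)=\varepsilon\int\psi''(t)\sin(\omega t)\varphi(t)\,dt-\mathbb Eh(Z)^2\chi(Z)\le-\omega\tau/8.\tag{S14}$$

Draw $U$ from Haar measure on $O(K)$. Let $\theta_0$ be the new observation, and put $z_i=U\theta_i$ for $0\le i\le n$. For every $M$, the Bayes rule is
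$$\bar v=\mathbb E\{v_0(\theta_0)\mid\theta_0,\dots,\theta_n\}.$$
By orthogonal invariance, its error has second moment matrix $\varrho^2I$ for some $\varrho\ge0$. The Bayes risk is therefore $\varrho^2\operatorname{tr}M$.

Write $Z_k=z_{0k}$ and $\mathcal E_k=(U\bar v)_k-u(Z_k)$. These errors are bounded, and $\sum_k\mathbb E\mathcal E_k^2=K\varrho^2$. For $j\ne k$, let $\partial$ denote differentiation at $t=0$ along
$$U\mapsto\exp\{t(e_ke_j^\top-e_je_k^\top)\}U,$$
with the observations held fixed. Then $\partial Z_k=Z_j$, $\partial Z_j=-Z_k$, and
$$\partial\mathcal E_k=\mathcal E_j+u(Z_j)-u'(Z_k)Z_j.$$
The derivative of the log likelihood is
$$S_{kj}=\sum_{i=0}^n\{h(z_{ik})z_{ij}-h(z_{ij})z_{ik}\}.$$
Invariance of Haar measure gives $\mathbb E(\partial f+fS_{kj})=0$ for $f=\mathcal E_k\chi(Z_k)Z_j$. Since $\mathbb E\chi(Z_k)=0$ and $\mathbb EZ_j^2=1$, this reads
$$\mathbb Eu'(Z)\chi(Z)=\mathbb E[\mathcal E_j\chi(Z_k)Z_j]+\mathbb E[\mathcal E_k\{\chi'(Z_k)Z_j^2-\chi(Z_k)Z_k\}]+\mathbb E[\mathcal E_k\chi(Z_k)Z_jS_{kj}].$$

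Average over all pairs $j\ne k$. By Cauchy–Schwarz, the first two terms on the right contribute at most $C\omega\varrho$ in modulus. The summands of $S_{kj}$ with $i\ge1$ are centered, independent of each other and of $z_0$, and have variance at most $C\tau^2$. As the $Z_j$ are orthonormal,
$$\Big\|\frac1{K-1}\sum_{j\ne k}Z_jS_{kj}\Big\|_2\le C\tau\big(1+\sqrt{n/K}\big)\le C\omega,$$
where the term $1$ accounts for $i=0$. The third term thus also contributes at most $C\omega\varrho$. By (S14), $\varrho\ge c\tau$.

For part (a), take $\omega=3(n/K)^{1/(2m+2)}$. For small $c_0$, we have $p\le2\varphi$ and $|h^{(j)}|\le1$ for all $j\le m$. Moreover $\tau^2\asymp(K/n)^{m/(m+1)}$.

For part (b), take $\omega=3$ and $\Sigma=2\Sigma_\gamma$. Then $\tau^2\asymp K/n$, and the transformed weight matrix has trace $T_\gamma/2$. Let $\varphi_{1/2}$ be the $N(0,1/2)$ density. For every real $a$,
$$\varphi(t)\sin at=\int\varphi_{1/2}(t-y)\,\varphi_{1/2}(y)\,e^{a^2/2}\sin(2ay)\,dy.$$
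For small $c_0$, it follows that $p$ is the convolution of a probability density with $\varphi_{1/2}$. So $\theta=\Sigma^{1/2}U^\top z$ arises from model (3) with noise covariance $\Sigma_\gamma$.

### S4.2 Unknown component densities

Here we use Assouad's method. Fix $U$ so that $UMU^\top$ is diagonal. Let $\psi\ne0$ be smooth, compactly supported in $(0,1)$, and orthogonal to $1,t,t^2$. Put $N=\lceil n^{1/(2m+3)}\rceil$, $\varepsilon=c_0N^{-m-1}$ and $\tau=\varepsilon N$. With independent uniform signs $\sigma_{ki}$, let
$$p_k(t)=\varphi(t)+\varepsilon\sum_{i=1}^N\sigma_{ki}\,\psi(Nt-i+1).$$
These densities have mean zero and variance one. For small $c_0$ they satisfy $p_k\le2\varphi$ and $|h_k^{(j)}|\le C\varepsilon N^{j+1}\le1$ for $j\le m$.

Flipping one sign changes the sample law by at most $Cn\varepsilon^2/N\le1/2$ in Kullback–Leibler divergence. The logarithm of the ratio of the two versions of $p_k$ vanishes at the ends of the affected interval, and has modulus at least $c\varepsilon$ somewhere inside. By Cauchy–Schwarz, the two scores have squared $L^2$ distance at least $c\varepsilon^2N$ on that interval.

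The loss is a weighted sum of coordinate losses. Averaging the $k$th coordinate of an estimator over the other coordinates of the new observation does not increase its loss, and does not involve the signs $\sigma_{ki}$. Also $p_k\ge c$ on $[0,1]$. Le Cam's two-point bound, summed over $i$ and $k$, gives Bayes risk at least $c\varepsilon^2N^2\operatorname{tr}M=c\tau^2\operatorname{tr}M$. Here $\tau^2\asymp n^{-2m/(2m+3)}$.

### S4.3 From expectation to probability

Put $t^2=\tau^2\operatorname{tr}M$, which we may assume is positive. In both constructions the $h_k(Z_k)$ are independent, centered and bounded by $C\tau$. Minkowski's inequality in an eigenbasis of $M$ gives $\mathbb E\|v_0(\theta)+\theta\|_M^4\le Ct^4$. The same argument gives $R_M^2\le C\operatorname{tr}M$.

Given $\hat v$, define $\hat v'$ by radially projecting $\hat v(\theta)+\theta$ onto the ball $\{\|\cdot\|_M\le At\}$, where $A\ge1$, and then subtracting $\theta$. The projection is a contraction, so
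$$\mathcal L_M(\hat v')\le\min\big\{2\mathcal L_M(\hat v)+Ct^2/A^2,\ CA^2t^2\big\}.$$
The Bayes risk bound applied to $\hat v'$ gives, for any $c'>0$,
$$c\le2c'+C/A^2+CA^2\,\mathbb P\{\mathcal L_M(\hat v)\ge c't^2\},$$
where the probability includes the prior. Choose $A$ large and $c'$ small. The probability is then bounded below for at least one law in the support of the prior.

For (a), use the construction corresponding to the larger term of (2). For (b), use Section S4.1 with $\omega=3$. Projecting a curve estimate onto the span of $\mathbf s$ does not increase its regret, and every rule with values in that span has the form $\hat m_X$ for some $\hat v$. ∎

## S5 Technical Lemmas

In both lemmas, $z$ has independent coordinates with densities $p_k\in\mathcal U$.

**Lemma 1.** *Let $|a|=1$ and let $f$ be the density of $a^\top z$. Then:*

*(a) $\mathbb E\exp\{|a^\top z|/(CL)\}\le2$;*

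*(b) $\int(f^{(j)})^2/f\le L^{10j}$ for $1\le j\le m+1$;*

*(c) $f\le L$ and $|f'|\le L^9(f+n^{-2})$;*

*(d) some $\check f\in\mathcal S$ satisfies $\int(\sqrt f-\sqrt{\check f})^2\lesssim\epsilon^2$.*

*Proof.* (a) Multiply the standard bounds $\mathbb Ee^{tZ_k}\le e^{CL^2t^2}$, valid for $|t|\le1/(CL)$.

(b) Note that $p_k\le\int|p_k'|\le L$. The ratio $p_k^{(j)}/p_k$ is a sum over at most $j^j$ set partitions, in which a block of size $i$ contributes a factor $u_k^{(i-1)}$. Its $L^2(p_k)$ norm is therefore at most $j^jL^{j+1}\le L^{4j}$. Its mean is zero for $j\ge1$.

The ratio $f^{(j)}/f$ is the conditional expectation, given $a^\top z$, of
$$\sum_{|\beta|=j}\binom j\beta a^\beta\prod_k\frac{p_k^{(\beta_k)}}{p_k}(Z_k).$$
Terms whose multi-indices have different supports are orthogonal, and at most $2^j$ multi-indices share a support. The second moment is thus at most
$$2^jL^{8j}\sum_\beta\binom j\beta^2a^{2\beta}\le2^jj!\,L^{8j}\le L^{10j}.$$

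(c) The score $\rho=f'/f$ is a conditional expectation of $a^\top u(z)$. Hence $\|\rho\|_{L^2(f)}\le L$, which gives $f\le L$. Hoeffding's inequality also gives $\|\rho\|_{L^q(f)}\le CL\sqrt q\le L^2$ for $q\le10L$.

Choose an even $q$ with $\max(2,\log n)\le q\le L+2$. By (b) and Cauchy–Schwarz,
$$\sup\rho^qf\le\int|(\rho^qf)'|=\int\big|q\rho^{q-1}f''-(q-1)\rho^{q+1}f\big|\le L^{8q}.$$
So $|f'|\le L^8f^{1-1/q}\le e^2L^8(f+n^{-2})$.

(d) Each interval defining $\mathcal S$ has length $h\le L^{-10}/\nu$. On each, let $\check f$ be the positive part of the degree $m$ Taylor polynomial of $f$ at the left endpoint. The $L^2$ error on the interval is at most $h^{m+1}$ times the $L^2$ norm of $f^{(m+1)}$ there. By (c), $f+n^{-2}$ varies by a factor of at most $e$ on the interval.

For $x,y\ge0$,
$$(\sqrt x-\sqrt y)^2\le\frac{2(x-y)^2}{x+n^{-2}}+n^{-2}.$$
With (a) and (b), this bounds the total error by
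$$C(hL^5)^{2m+2}+2L^3n^{-2}+2e^{-L^2/C}\lesssim\epsilon^2.\qquad∎$$

**Lemma 2.** *For $k\in\mathcal I$, let $\delta_k\in\mathbb R^K$ satisfy $\delta_{kk}=0$ and $|\delta_k|\le3L^{-3}$. Suppose that the matrix with rows $\delta_k^\top$ has operator norm at most $5$. Let $G_k$ have a bounded continuous derivative with $\mathbb EG_k'(Z_k)=0$, and put $\sigma_k=\|G_k'(Z_k)\|_2$. Then*
$$\operatorname{Var}\sum_{k\in\mathcal I}\{G_k(Z_k+\delta_k^\top z)-G_k(Z_k)\}\lesssim\sum_{k\in\mathcal I}|\delta_k|^2\sigma_k^2.$$

*Proof.* Let $R_k=\delta_k^\top z$, which is independent of $Z_k$, and let $F_k$ be the $k$th summand. A superscript $(j)$ means that $Z_j$ is replaced by an independent copy $Z_j'$. Put $\xi_j=Z_j'-Z_j$ and
$$w_{kj}=\exp\{L(|R_k|+|R_k^{(j)}|)/2\}.$$
Lemma 1(a) and $K\le n$ give
$$\|w_{kj}\|_8\le2,\qquad\|R_k\|_8\lesssim|\delta_k|,\qquad\big\|\max_j|\xi_j|\big\|_8\lesssim1.$$
Let $E_j$ integrate out $Z_j$, and let $D_j=I-E_j$. We treat the two parts of $F_k=D_kF_k+E_kF_k$ separately.

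**The terms $D_kF_k$.** Write the Hoeffding decomposition as $F_k=\sum_AF_{k,A}$, over subsets $A$ of the coordinates. Then
$$\Big\|\sum_kD_kF_k\Big\|_2^2=\sum_A\Big\|\sum_{k\in A\cap\mathcal I}F_{k,A}\Big\|_2^2\le\sum_k\sum_A|A|\,\|F_{k,A}\|_2^2=\sum_{k,j}\|D_jF_k\|_2^2.$$
By (S2), for fixed $r$ and $r'$,
$$\|G_k(Z_k+r)-G_k(Z_k+r')\|_2\le|r-r'|\,e^{L(|r|+|r'|)/2}\sigma_k.$$
It follows that $\|D_kF_k\|_2\le\|F_k\|_2\lesssim|\delta_k|\sigma_k$. For $j\ne k$ it also follows that
$$\|D_jF_k\|_2\le\|F_k^{(j)}-F_k\|_2\le|\delta_{kj}|\sigma_k\|\xi_jw_{kj}\|_2\lesssim|\delta_{kj}|\sigma_k.$$
Summing the squares gives the required bound for this part.

**The terms $E_kF_k$.** We have $E_kF_k=\Gamma_k(R_k)$, where $\Gamma_k(r)=\mathbb E\{G_k(Z_k+r)-G_k(Z_k)\}$. Then $\Gamma_k'(0)=0$ and
$$\Gamma_k''(r)=-\mathbb E\{G_k'(Z_k+r)u_k(Z_k)\}.$$
By (S2), $|\Gamma_k''(r)|\le L\sigma_ke^{L|r|/2}$. Consequently $\|\Gamma_k'(R_k)\|_4\lesssim|\delta_k|\sigma_k$.

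Let $\Phi=\sum_k\Gamma_k(R_k)$. Taylor's formula gives
$$|\Phi^{(j)}-\Phi|\le|\xi_j\,\partial_j\Phi|+L\xi_j^2\sum_k\delta_{kj}^2\sigma_kw_{kj}.$$
The operator norm bound gives $|\nabla\Phi|^2\le25\sum_k\Gamma_k'(R_k)^2$, and also $\sum_k\delta_{kj}^2\le25$ for each $j$. By the Efron–Stein inequality and Cauchy–Schwarz,
$$\operatorname{Var}\Phi\lesssim\sum_k\mathbb E\Big[\max_j\xi_j^2\,\Gamma_k'(R_k)^2\Big]+\sum_j\Big(\sum_k\delta_{kj}^2\sigma_k\Big)^2\lesssim\sum_k|\delta_k|^2\sigma_k^2.\qquad∎$$
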